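# The Exact Price of Feasibility in Empirical Welfare Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A policymaker who estimates program costs must give up welfare to stay within budget with high probability. This paper determines how much, for randomized experiments with bounded outcomes and a fixed policy class of finite entropy integral. Suppose the overrun probability must be at most $\alpha_n$ under every distribution, where $\alpha_n\to0$ subexponentially. Then for every distribution and almost every vector of budgets, the smallest attainable regret is $(\pi+o_p(1))\sqrt{2\log(1/\alpha_n)/n}$, with $\pi$ explicit. This requires no smoothness, convexity or uniqueness of the optimum. With one budget and fixed $\alpha$, a single rule has asymptotically the stochastically smallest regret among all rules with the same guarantee. This holds uniformly over classes of distributions without ties and with nondegenerate, uniformly estimable costs, including a threshold model in which uniform welfare efficiency is impossible. When overruns are penalized instead, I derive the local minimax risk at a unique, binding optimum with a positive shadow price. The trade-off rule of Sun (2021) misses it by a factor that is unbounded in the penalty.

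## 1 Introduction

When eligibility for a welfare program is fixed before its cost is known, a cautious policymaker leaves part of the budget unspent. The reserve protects against an overrun, but it also denies the program to people who would benefit. How large must the reserve be, and which statistical rule loses the least?

Sun (2021) formalizes this setting for Empirical Welfare Maximization (EWM). That paper shows that over a rich class of distributions, no rule is both uniformly asymptotically feasible and uniformly asymptotically welfare-efficient. It offers a conservative rule based on a simultaneous confidence band, and a trade-off rule that penalizes overruns. It does not establish that either rule is optimal, and it leaves the optimality of the second as an open question.

I take up three questions. Throughout, the data come from an experiment with a known propensity score and bounded outcomes. The policy class is fixed and has finite entropy integral.

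First, what does uniform asymptotic feasibility cost? Let the permitted overrun probability $\alpha_n$ vanish subexponentially. I show that every rule must hold back, in each budget, about $\sqrt{2\log(1/\alpha_n)}$ efficient standard errors of the policy it selects. I then construct a rule that needs no more. For every distribution and almost every budget vector, the optimal regret is to first order

$$
\sqrt{\frac{2\log(1/\alpha_n)}{n}}\ \min_{g\text{ optimal}}\ \sum_j\lambda_j\sigma_j(g).
$$

Here $\lambda_j$ is the shadow price of budget $j$, and $\sigma_j(g)/\sqrt n$ is the efficient standard error of the cost of $g$. The population problem may be nonconvex, nonsmooth and arbitrarily tied. The formula has no term for the complexity of the policy class or for noise in the estimated benefits.

Second, is there a best rule at a fixed level such as 5%? With one budget there is, under conditions that exclude ties and make costs nondegenerate and uniformly estimable. Its regret is asymptotically smaller, in first-order stochastic dominance, than that of any other rule of that level. The competitor may even be tailored to the true distribution. The dominance holds uniformly in a threshold model containing the discontinuities behind Sun's impossibility result. A uniformly best rule can therefore exist where a uniformly efficient one cannot. With arbitrary ties, I give upper and lower bounds at almost every budget. They match to any desired accuracy when lotteries are allowed.

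Third, is the trade-off rule optimal for its own objective? At a unique, binding optimum with a positive shadow price, it has the right rate in $n$ but the wrong dependence on the penalty $\Lambda$. Its local risk is linear in $\Lambda$, whereas the optimal risk grows like $\sqrt{\log\Lambda}$.

Section 2 gives the setup and the lower bounds. Section 3 constructs a rule that attains them. Section 4 studies the trade-off objective and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Literature review

Kitagawa and Tetenov (2018) and Athey and Wager (2021) establish minimax rates for policy learning without an estimated budget constraint. Hirano and Porter (2009) bring local asymptotics to treatment choice. Luedtke and Chambaz (2020) show that unconstrained regret is of smaller order than $n^{-1/2}$ at a fixed distribution, and I borrow their equicontinuity argument. Qiu, Carone and Luedtke (2022) study efficient estimation of the value of an optimal policy under stochastic costs.

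The closest constructions come from data-driven optimization. Xue, Sun and Yurochkin (2022) show that a normal critical value gives a pointwise limiting overrun probability of $\alpha$. They assume twice differentiable functions, a unique primal-dual solution and a nondegenerate Hessian. Lam and Qian (2019) use one subsample to reduce the candidates and another to validate them. Their optimality result is relative to the resulting solution path. My rule shares this two-stage idea, which is also related to Berger and Boos (1994) and Zrnic and Fithian (2024). The results here compare the rule with *all* feasible rules and impose no smoothness.

The closest optimality results concern reported bounds on loss. Bennouna and Van Parys (2021) show, on a finite sample space, that variance penalization gives the tightest bound when disappointment must be subexponentially unlikely. Theorem 2.1 is a counterpart for budget constraints. Andrews and Chen (2025) obtain stochastically optimal bounds when loss is monotone in a scalar parameter that has a uniformly most accurate confidence bound. Theorem 3.2 uses a similar ordering, applied to realized welfare in a nonparametric model.

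## 2 Theoretical results

### 2.1 Motivation and setup

An individual has characteristics $X\in\mathbb R^d$, potential outcomes $(Y_0,Y_1)$, benefit $\tau=Y_1-Y_0$, and costs $C\in\mathbb R^J$ charged to $J$ budgets. Costs may be negative.

An experiment assigns $D\in\{0,1\}$ independently of $(Y_0,Y_1,C)$ given $X$, with known propensity score $p(X)\in[\kappa,1-\kappa]$, $\kappa>0$. The data are $n$ independent copies of $(X,D,Y,Z)$, where $Y=Y_D$ and $Z=DC$. Outcomes and costs have a known bound, and I choose units so that $|Y_0|,|Y_1|,|C_j|\le\kappa/3$. Let $\mathcal P$ contain **all** distributions of the data that arise in this way.

**Assumption 2.1.** *Policy class.* The class $\mathcal G$ consists of measurable functions $g:\mathbb R^d\to[-1,1]$. It has a countable subclass $\mathcal G_0\ni0$ such that every $g\in\mathcal G$ is a pointwise limit of a sequence in $\mathcal G_0$. Its covering numbers satisfy

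$$
\int_0^1\sup_Q\sqrt{\log\mathcal N(\epsilon,\mathcal G,L_2(Q))}\,d\epsilon<\infty .
$$

I maintain this assumption throughout. It covers income thresholds, linear eligibility scores, trees of fixed depth, and lotteries over any of these. Negative values let $g$ describe a change from a status quo policy. A budget of zero then requires a reform to cost no more than the status quo, whose cost is also unknown.

Define

$$
W(g;P)=\mathbb E_P[\tau g(X)],\qquad B(g;P)=\mathbb E_P[Cg(X)].
$$

A policy is feasible if $B(g;P)\le k$, where $k\in[0,\infty)^J$ is given. Vector inequalities hold coordinatewise, and a scalar added to a vector is added to every coordinate. I drop $P$ when it is clear, and write $\|\cdot\|$ for the $L_2(P)$ norm.

The *frontier* and the *regret* are

$$
F(b)=\sup\{W(g):g\in\mathcal G,\ g=0\text{ or }B(g)\le b\},\qquad R(g)=\big(F(k)-W(g)\big)_+ .
$$

The nearly optimal policies form the set

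$$
\mathcal A(\epsilon)=\{g\in\mathcal G:B(g)\le k+\epsilon,\ W(g)\ge F(k-\epsilon)-\epsilon\}.
$$

Let $\mathcal G^*$ be the set of maximizers of $W$ among feasible elements of the $L_2(P)$ closure $\overline{\mathcal G}$.

Finally, let $c_j(x)=\mathbb E[C_j\mid X=x]$ and

$$
\Gamma_j=c_j(X)+\frac{D}{p(X)}\big(Z_j-c_j(X)\big),\qquad 
\tau^*=\Big(\frac D{p(X)}-\frac{1-D}{1-p(X)}\Big)Y .
$$

Both scores are bounded by one. The efficient variance for estimating $B_j(g)$, as in Hahn (1998), is

$$
\sigma_j^2(g)=\operatorname{Var}(\Gamma_jg)=\operatorname{Var}(c_jg)+\mathbb E\big[g^2\operatorname{Var}(C_j\mid X)/p\big].
$$

Write $\sigma(g)$ for the vector of these standard deviations. I omit $j$ when $J=1$.

### 2.2 Feasibility guarantees for statistical rules

A rule $\tilde g$ selects a policy in $\mathcal G$ from the data. It may be randomized, and it is jointly measurable in its inputs and $x$.

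**Definition 2.1.** A rule has *level* $\alpha_n$ if, for every $n$,

$$
\sup_{P\in\mathcal P}\Pr_{P^n}\{B(\tilde g;P)\not\le k\}\le\alpha_n .
$$

It has *asymptotic level* $\alpha$ if the limit superior of the left side is at most $\alpha$.

Sun's uniform asymptotic feasibility over $\mathcal P$ amounts to having some level $\alpha_n\to0$. All levels below lie in $(0,1/2)$. I write $\xi$ for a standard normal variable, $\Phi$ and $\varphi$ for its distribution function and density, and $z=\Phi^{-1}(1-\alpha)$.

### 2.3 Two limits on feasible rules

Suppose first that

$$
\alpha_n\to0,\qquad t_n:=\sqrt{2\log(1/\alpha_n)/n}\to0. \tag{1}
$$

For $u\in\mathbb R$, define the welfare attainable with a reserve:

$$
F_n(u)=\sup\{W(g):g\in\mathcal G,\ g=0\text{ or }B(g)+t_n(\sigma(g)+u)\le k\}.
$$

**Theorem 2.1.** *Under (1), every rule $\tilde g$ of level $\alpha_n$ satisfies, for every $\epsilon>0$,*

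$$
\inf_{P\in\mathcal P}\Pr_{P^n}\big\{B(\tilde g)+t_n(\sigma(\tilde g)-\epsilon)\le k\big\}\to1 .
$$

*In particular, $W(\tilde g)\le F_n(-\epsilon)$ with probability tending to one uniformly over $\mathcal P$.*

The reserve is needed in every budget separately, however the policy was chosen. At a fixed level, the whole distribution of welfare can be bounded.

**Theorem 2.2.** *Let $J=1$, and let $\tilde g$ have asymptotic level $\alpha$. Fix $\epsilon,s>0$. Let $\mathcal P_{\epsilon,s}$ contain the distributions under which $\sigma(g)\ge s$ on the convex hull of $\mathcal A(\epsilon)$. For every $u\ge0$,*

$$
\limsup_n\sup_{P\in\mathcal P_{\epsilon,s}}\Pr_{P^n}\big\{W(\tilde g)>F(k-u/\sqrt n)\big\}\le\Phi(u/s-z).
$$

Neither theorem requires continuity of the frontier. If $F$ jumps from the left at $k$, letting $u\downarrow0$ in Theorem 2.2 shows that the entire jump is lost with limiting probability at least $1-\alpha$.

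## 3 Shortlist rule

### 3.1 Construction

The rule uses a vanishing fraction of the sample to identify plausible optima. It then maximizes estimated welfare among those whose cost it can certify.

Let $K$ and $\omega(\cdot)$ be the constant and the modulus in Lemma B.1. They depend only on the entropy of $\mathcal G$, and $\omega(0+)=0$. Given a level $\alpha$, which may depend on $n$, set

$$
v=\log(n/\alpha),\quad m=\lceil\sqrt{nv}\rceil,\quad N=n-2m,\quad \delta=\big((2J+2)K+2\big)\sqrt{v/m},
$$

and $\alpha'=\alpha(1-1/n)$. If $N<m$, select $g=0$. For fixed $\alpha$, or under (1), we have $N/n\to1$, $\delta\to0$ and $\sqrt{v/n}=o(\delta)$.

**Step 1: cost scores.** On the first $m$ observations, estimate $c_j$ by averaging $Z_j/p(X)$ within cubes of side $m^{-1/(d+2)}$. Use zero in empty cubes and truncate to $[-\kappa/3,\kappa/3]$. Let $\hat\Gamma_j$ be $\Gamma_j$ with this estimate $\hat c_j$ in place of $c_j$.

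Say that costs are *uniformly estimable* on $\mathcal P_0\subseteq\mathcal P$ if $\sup_{P\in\mathcal P_0}\mathbb E\|\hat c_j-c_j\|^2\to0$ for each $j$. This holds for every single distribution. It also holds when $X$ lies in a fixed bounded set and the $c_j$ share a Lipschitz constant (Györfi et al., 2002, Theorems 4.2 and 4.3).

**Step 2: shortlist.** Let $\widetilde{\mathbb E}$ average over the next $m$ observations. Put $\widetilde W(g)=\widetilde{\mathbb E}[\tau^*g]$ and $\widetilde B_j(g)=\widetilde{\mathbb E}[\hat\Gamma_jg]$. Define $\widetilde F$ like $F$, using these estimates and $\mathcal G_0$. The shortlist is

$$
S=\{g\in\mathcal G_0:\widetilde B(g)\le k+2\delta,\ \widetilde W(g)\ge\widetilde F(k-2\delta)-3\delta\}.
$$

Let $s_j(g)^2$ be $4\delta$ plus the variance of $\hat\Gamma_jg$ under $\widetilde{\mathbb E}$.

**Step 3: margin.** There are two versions.

*Version I, for vanishing levels.* Set $y=\log(1/\alpha')$ and define $\theta>0$ by $\theta^2=(2JK+3y/\sqrt N)/\sqrt{2y}$. Take $S'=S$ and

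$$
M_j(g)=\sqrt{2y}\,(1+\theta)\big(s_j(g)+\theta\big). \tag{2}
$$

*Version II, for one budget and a fixed level.* Fix a radius $\rho\in(0,2]$. Choose an anchor $a\in S$ with $s(a)\le\inf_Ss+\delta$, and let

$$
S'=\{g\in S:\widetilde{\mathbb E}(g-a)^2\le\rho^2\}.
$$

The choice $\rho=2$ gives $S'=S$. Define

$$
r^2=\sup_{g\in S'}\widetilde{\mathbb E}[\hat\Gamma^2(g-a)^2]+4\delta,\qquad
\gamma=\sqrt{\omega(r)}+\frac2{\sqrt{N(s(a)^2-7\delta)_+}},
$$

with $2/0=\infty$. If $\gamma\ge\alpha'$, use (2). Otherwise use

$$
M=s(a)\,\Phi^{-1}(1-\alpha'+\gamma)+\sqrt{\omega(r)}. \tag{3}
$$

**Step 4: selection.** Let $\widehat W(g)$ and $\widehat B_j(g)$ average $\tau^*g$ and $\hat\Gamma_jg$ over the last $N$ observations. Select $\hat g$ to maximize $\widehat W$, within $1/n$, over

$$
\{0\}\cup\{g\in S':\widehat B(g)+M(g)/\sqrt N\le k\}. \tag{4}
$$

Whenever several policies qualify, take the first in a fixed enumeration of $\mathcal G_0$.

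**Proposition 3.1.** *For every $n$ and every $P\in\mathcal P$, both versions select a feasible policy with probability at least $1-\alpha$.*

### 3.2 The price of uniform asymptotic feasibility

A deterministic policy class need not admit Lagrange multipliers. The next lemma shows that shadow prices nevertheless exist at almost every budget, and that they apply near *each* optimal policy.

Call $k\in(0,\infty)^J$ *regular* for $P$ if $F$ is differentiable at $k$, with gradient $\lambda$, and if for every $g^*\in\mathcal G^*$ and $r>0$,

$$
\sup\{W(g):g\in\mathcal G_0,\ \|g-g^*\|<r,\ B(g)\le k+b\}=F(k)+\lambda'b+o(|b|)\quad\text{as }b\to0. \tag{5}
$$

**Lemma 3.1.** *For every $P\in\mathcal P$, Lebesgue-almost every $k\in(0,\infty)^J$ is regular.*

**Theorem 3.1.** *Assume (1), and let $\hat g$ be Version I at level $\alpha_n$.*

*(a) For every $k$, every $\epsilon>0$, and every $\mathcal P_0$ on which costs are uniformly estimable,*

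$$
\inf_{P\in\mathcal P_0}\Pr_{P^n}\{W(\hat g)\ge F_n(\epsilon)-\epsilon t_n\}\to1 .
$$

*(b) Fix any $P\in\mathcal P$ and any regular $k$, and put $\pi=\min_{g\in\mathcal G^*}\lambda'\sigma(g)$. Then*

$$
R(\hat g)/t_n\to_p\pi .
$$

*Every rule $\tilde g$ of level $\alpha_n$ satisfies $\Pr_{P^n}\{R(\tilde g)\ge(\pi-\epsilon)t_n\}\to1$ for all $\epsilon>0$.*

Part (a) matches Theorem 2.1 at every budget, up to an arbitrarily small multiple of $t_n$ in the reserve and in welfare. Part (b) converts the reserve into welfare. Its lower bound holds at the given $P$, so even a rule designed for that one distribution cannot do better.

### 3.3 A uniformly best rule at a fixed level

For the rest of the main text, let $J=1$.

**Assumption 3.1.** *No ties.* Costs are uniformly estimable on $\mathcal P_0$. As $\epsilon\downarrow0$, uniformly over $P\in\mathcal P_0$ and $g,g'\in\mathcal A(\epsilon;P)$:

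1. $\mathbb E_P[C^2(g-g')^2]\to0$;
2. $\|g-g'\|\to0$ among pairs with $|W(g)-W(g')|\le\epsilon$;
3. $\sigma(g)$ stays bounded away from zero.

**Theorem 3.2.** *Let $\mathcal P_0$ satisfy Assumption 3.1, and let $\hat g$ be Version II with fixed $\alpha$ and $\rho=2$. For every rule $\tilde g$ of asymptotic level $\alpha$ and every $\epsilon>0$,*

$$
\limsup_n\ \sup_{P\in\mathcal P_0}\ \sup_{x\ge0}\Big[\Pr_{P^n}\{R(\tilde g)\le x\}-\Pr_{P^n}\{R(\hat g)\le x+\epsilon/\sqrt n\}\Big]\le0 .
$$

The rule does not depend on $\mathcal P_0$. It remains feasible when Assumption 3.1 fails. The next result describes the reach of that assumption.

**Proposition 3.2.**

*(a) Assumption 3.1 holds for $\{P\}$ if $F$ is continuous at $k$, $\mathcal G^*=\{g^*\}$ and $\sigma(g^*)>0$. If also $F'(k)=\lambda$ exists, the rule of Theorem 3.2 satisfies*

$$
\sqrt n\,R(\hat g)\to_d\lambda\,\sigma(g^*)\,(z+\xi)_+ .
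$$

*(b) Uniqueness is generic. Enumerate $\mathcal G_0$ as $g_1,g_2,\dots$, and add $\eta\sum_i2^{-i}U_ig_i(X)$ to the benefit, where $\eta>0$ and the $U_i$ are independent and uniform on $[-1,1]$. For every $P$ and $k$, the perturbed population problem has a unique optimum in $\overline{\mathcal G}$ almost surely.*

*(c) Let $\mathcal G$ consist of the thresholds $\mathbf 1\{x\le t\}$, $t\in[-\infty,\infty]$. Fix $0<k<\bar c\le\kappa/3$ and $\tau_0,L_0>0$. Assumption 3.1 holds for the class of all $P\in\mathcal P$ with $X\in[0,1]$ atomless, $C\in\{0,\bar c\}$, $\mathbb EC\ge k$, $\mathbb E[\tau\mid X]\ge\tau_0$, and $c$ Lipschitz with constant $L_0$.*

Part (c) allows take-up to vanish on an interval exactly where the budget runs out, as in Proposition 3.1 of Sun (2021). There the frontier jumps and every rule of level $\alpha$ has nonvanishing regret. Theorem 3.2 holds uniformly at and around these distributions.

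Part (a) also measures the loss from a simultaneous band. Suppose $\lambda>0$ and a rule imposes a margin of $q$ consistently estimated efficient standard errors. Regret of at most $\lambda u/\sqrt n$ then requires a policy near $g^*$ that costs at least $k-(u+o(1))/\sqrt n$. Such a policy clears the margin with limiting probability at most $\Phi(u/\sigma(g^*)-q)$. Median regret is therefore asymptotically at least $q/z$ times the optimum. For the critical value $q=2.47$ in Sun's application at the 5% level, this ratio is 1.5.

### 3.4 Ties at a fixed level

With several optima, selection can favor a policy whose cost was underestimated. A small radius $\rho$ controls this effect, and (5) shows that restricting the search costs almost no welfare. Define

$$
\overline\sigma=\min_{g\in\mathcal G^*}\sigma(g),\qquad \underline\sigma=\inf_{g\in\operatorname{conv}\mathcal G^*}\sigma(g).
$$

**Theorem 3.3.** *Fix $\alpha$ and $\eta>0$. There is a radius $\rho$, depending only on $\alpha,\eta,\mathcal G$, with the following property. For every $P$, every regular $k$ with $\overline\sigma>0$, and every $u\ge0$, Version II satisfies*

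$$
\liminf_n\Pr_{P^n}\{\sqrt nR(\hat g)\le\lambda(u+\eta)+\eta\}\ge\Phi(u/\overline\sigma-z)-\eta .
$$

*If also $\lambda>0$ and $\underline\sigma>0$, every rule of asymptotic level $\alpha$ satisfies*

$$
\limsup_n\Pr_{P^n}\{\sqrt nR(\tilde g)\le\lambda u\}\le\Phi(u/\underline\sigma-z).
$$

Thus a first-order correction for multiplicity can be made arbitrarily small, however many policies tie. If $\mathcal G$ is convex, as when lotteries are allowed, then $\underline\sigma=\overline\sigma$ and the bounds match up to $\eta$. For deterministic classes with ties they can differ, and I do not determine the exact fixed-level optimum in that case.

## 4 Trade-off rule

Now allow overruns at a penalty $\Lambda$, which is $\bar\lambda/r$ in Sun's notation. The objective and the loss are

$$
V(g;P)=W(g;P)-\Lambda(B(g;P)-k)_+,\qquad L(g;P)=\sup_{g'\in\mathcal G}V(g';P)-V(g;P).
$$

**Assumption 4.1.** *Binding optimum.* Under $P$, the frontier has derivative $\lambda>0$ at $k>0$, $\mathcal G^*=\{g^*\}$, and $\sigma:=\sigma(g^*)>0$. Moreover,

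$$
\Lambda>\sup_{b>k}\frac{F(b)-F(k)}{b-k}.
$$

The supremum is finite, so the last condition holds for all sufficiently large penalties.

Consider local alternatives $dP_{n,h}=(1+h/\sqrt n)\,dP$, where $h$ is bounded, $\mathbb Eh=0$ and $\mathbb E[h\mid X,D]=\mathbb E[h\mid X]$. The local risk of a rule is

$$
\mathcal R(\tilde g)=\sup_h\ \sup_{T<\infty}\ \limsup_n\ \mathbb E_{P_{n,h}^n}\min\{\sqrt nL(\tilde g;P_{n,h}),T\}.
$$

Construct the estimates and the anchor of Section 3.1 with $\alpha=1/4$. Given a statistic $\hat q$, let $\hat g_{\hat q}$ maximize, within $1/n$ over $\mathcal G_0$,

$$
\widehat W(g)-\Lambda\big(\widehat B(g)+\hat q/\sqrt n-k\big)_+ .
$$

The choice $\hat q=0$ is Sun's trade-off rule with efficient cost scores. I propose

$$
\hat q^*=s(a)\,\Phi^{-1}(1-\hat\lambda/\Lambda),\qquad 
\hat\lambda=\frac{\widetilde F(k+\sqrt\delta)-\widetilde F(k)}{\sqrt\delta},
$$

with $\hat\lambda/\Lambda$ truncated to $[1/n,1-1/n]$.

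**Theorem 4.1.** *Under Assumption 4.1, let $z^*=\Phi^{-1}(1-\lambda/\Lambda)$. Then*

$$
\inf_{\tilde g}\mathcal R(\tilde g)=\mathcal R(\hat g_{\hat q^*})=\Lambda\sigma\varphi(z^*),\qquad \mathcal R(\hat g_0)=\Lambda\sigma\varphi(0).
$$

The shift is the familiar quantile correction for asymmetric linear loss (Christoffersen and Diebold, 1997). The theorem identifies the quantile and shows that no other use of the data improves on it. It also connects the two formulations of the problem: the optimal reserve is the one for a fixed level $\alpha=\lambda/\Lambda$.

By Lemma B.1(a), the unshifted rule has expected loss $O(n^{-1/2})$ uniformly over $\mathcal P$. Theorem 4.1 shows that this rate cannot be improved once some distribution satisfies Assumption 4.1. Its local risk, however, exceeds the optimum by the factor $\exp(z^{*2}/2)$, which is about 3.9 when $\Lambda=20\lambda$. As $\Lambda\to\infty$, the optimal risk is asymptotic to $\lambda\sigma\sqrt{2\log\Lambda}$.

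## 5 Conclusion

For experiments with bounded outcomes, a subexponentially vanishing overrun probability has an exact first-order welfare price at every distribution and almost every budget. With one budget and under Assumption 3.1, a single rule is uniformly best at any fixed level below one half.

The feasibility guarantees hold in finite samples. The optimality results are asymptotic and hold the policy class fixed, and the margins use constants that I have not tuned for practice. The exact optimum at a fixed level remains open for several budgets, and for ties within a deterministic class.

## Appendix A. Proofs of theorems

Uniform statements are proved along an arbitrary sequence $P_n$, under which all population quantities are then evaluated. I call the first $2m$ observations the *pilot*. The empirical process of the last $N$ observations is $\mathbb G_N=\sqrt N(\mathbb P_N-P)$. The event $\mathcal E$ is defined in Lemma B.4.

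**Proof of Theorem 2.1.** Take $\epsilon<1$ and fix $j$. Cover $\mathcal G$ by balls of radius $\epsilon/4$ centered in $\mathcal G$. Their number can be bounded independently of $P_n$. It therefore suffices to show, for any sequence of centers $a$, that

$$
E_n=\{\|\tilde g-a\|\le\epsilon/4,\ B_j(\tilde g)+t_n(\sigma_j(\tilde g)-\epsilon)>k_j\}
$$

has vanishing probability.

If $\sigma_j(a)\le\epsilon/2$, then $E_n$ implies $B_j(\tilde g)>k_j$, so its probability is at most $\alpha_n$.

Otherwise let $\psi=(\Gamma_ja-B_j(a))/\sigma_j(a)$. It has mean zero and variance one, and $|\psi|\le4/\epsilon$. Set $h_n=(1-\epsilon/4)t_n$ and $dQ_n=(1+h_n\psi)dP_n$. By Lemma B.3, $Q_n\in\mathcal P$ for large $n$. For $g$ in the ball,

$$
1\ge\mathbb E[\psi\Gamma_jg]\ge\sigma_j(a)-\epsilon/4\ge\sigma_j(g)-\epsilon/2 .
$$

Hence $B_j(g;Q_n)\ge B_j(g;P_n)+t_n(\sigma_j(g)-\epsilon)$. On $E_n$ the selected policy is thus infeasible under $Q_n$, so $Q_n^n(E_n)\le\alpha_n$.

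Since $h_n\to0$ and $nh_n^2\to\infty$, under $P_n^n$,

$$
\log\frac{dQ_n^n}{dP_n^n}=h_n\sum_i\psi_i-\frac{h_n^2}2\sum_i\psi_i^2+O(nh_n^3)
=-\big((1-\epsilon/4)^2+o_p(1)\big)\log\frac1{\alpha_n}.
$$

The likelihood ratio therefore exceeds $\alpha_n^{1-\epsilon/4}$ with probability tending to one. It follows that $P_n^n(E_n)\le\alpha_n^{\epsilon/4}+o(1)$. ∎

**Proof of Theorem 2.2.** For $u=0$ the event implies infeasibility, and the bound is $\alpha$. Let $u>0$, $h=u/s$ and $P_n\in\mathcal P_{\epsilon,s}$.

Let $\phi$ be the element of least norm in the closed convex hull of $\{\Gamma g-B(g):g\in\mathcal A(\epsilon)\}$ in $L_2(P_n)$. Then $\|\phi\|\ge s$, $|\phi|\le2$, $\mathbb E\phi=0$ and $\mathbb E[\phi\mid X,D]=\mathbb E[\phi\mid X]$. With $\psi=\phi/\|\phi\|$, the projection inequality gives

$$
\mathbb E[\psi\Gamma g]\ge s\quad\text{for all }g\in\mathcal A(\epsilon).
$$

For large $n$, $dQ_n=(1+h\psi/\sqrt n)dP_n$ defines an element of $\mathcal P$, and $\max(u,h)/\sqrt n\le\epsilon$.

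Suppose $W(g)>F(k-u/\sqrt n)$. Then $B(g)>k-u/\sqrt n$. If $B(g)\le k+\epsilon$, then $g\in\mathcal A(\epsilon)$ and $B(g;Q_n)>k-u/\sqrt n+hs/\sqrt n=k$. If $B(g)>k+\epsilon$, then $B(g;Q_n)\ge B(g)-h/\sqrt n>k$. So the event $E_n$ in the theorem satisfies $Q_n^n(E_n)\le\alpha+o(1)$.

By a Taylor expansion and the central limit theorem, $\mathcal L_n=dQ_n^n/dP_n^n$ converges in law under $P_n^n$ to $e^{h\xi-h^2/2}$. For $b=e^{hz-h^2/2}$,

$$
P_n^n(E_n)\le b\,Q_n^n(E_n)+\mathbb E_{P_n^n}(1-b\mathcal L_n)_+ .
$$

The last term converges to $\Phi(h-z)-b\alpha$. ∎

**Proof of Proposition 3.1.** The zero policy is always feasible, so assume $N\ge m$. Condition on a pilot in $\mathcal E$. Since $\Pr(\mathcal E^c)\le\alpha/n$, it suffices to show that with conditional probability at least $1-\alpha'$,

$$
-\mathbb G_N(\hat\Gamma_jg)\le M_j(g)\quad\text{for all }j\text{ and }g\in S'. \tag{6}
$$

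For margin (2), consider the functions $\pm(\hat\Gamma_jg-B_j(g))/(s_j(g)+\theta)$. They are centered, have variance at most one, and are bounded by $b=2/\theta$. The supremum $H$ of $\mathbb G_N$ over them has $\mathbb EH\le JK/\theta$. For such a countable class, the inequality of Bousquet (2002) states that with probability at least $1-e^{-y}$,

$$
H\le\mathbb EH+\sqrt{2y\big(1+2b\,\mathbb EH/\sqrt N\big)}+\frac{by}{3\sqrt N}.
$$

The right side is at most $\sqrt{2y}+2\mathbb EH+4by/(3\sqrt N)\le\sqrt{2y}(1+\theta)$. This gives (6).

For margin (3), every $g\in S'$ has $\|\hat\Gamma(g-a)\|\le r$, and $r\ge2\sqrt\delta\ge N^{-1/4}$. By Lemma B.1 and Markov's inequality,

$$
\Pr\Big\{\sup_{g\in S'}|\mathbb G_N(\hat\Gamma(g-a))|>\sqrt{\omega(r)}\Big\}\le\sqrt{\omega(r)}.
$$

The variance of $\hat\Gamma a$ lies between $s(a)^2-7\delta$ and $s(a)^2$, and the centered variable is bounded by two. The quantile in (3) is positive. The Berry–Esseen theorem, with constant one, gives

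$$
\Pr\{-\mathbb G_N(\hat\Gamma a)>s(a)\Phi^{-1}(1-\alpha'+\gamma)\}\le\alpha'-\sqrt{\omega(r)}.
$$

Adding the two bounds gives (6). ∎

**Proof of Lemma 3.1.** For each open $L_2(P)$ ball $U$ with center in $\mathcal G_0$ and rational radius, let

$$
F_U(b)=\max\big\{-2,\ \sup\{W(g):g\in\mathcal G_0\cap U,\ B(g)\le b\}\big\}.
$$

A real function on $\mathbb R^J$ that is nondecreasing in each coordinate is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Thus, at almost every $k$, $F$ and all the countably many $F_U$ are differentiable. Fix such a $k$.

Given $g^*\in\mathcal G^*$ and $r>0$, choose $U$ that contains $g^*$ and lies within distance $r$ of it. Density of $\mathcal G_0$ and Lemma B.2 give $F_U(k+\epsilon)\ge W(g^*)=F(k)$ for every $\epsilon>0$. By continuity, $F_U(k)\ge F(k)\geq0$.

But $F_U\le F$ everywhere. So $F-F_U$ attains its minimum, zero, at $k$, and the two gradients agree there. Near $k$, the left side of (5) lies between $F_U(k+b)$ and $F(k+b)$. ∎

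**Proof of Theorem 3.1.** (a) Choose $g_n\in\mathcal G_0$ with $W(g_n)\ge F_n(\epsilon)-1/n$ such that either $g_n=0$ or

$$
B(g_n)+t_n(\sigma(g_n)+\epsilon/2)\le k .
$$

We have $F_n(\epsilon)\ge F(k-(1+\epsilon)t_n)$ and $t_n=o(\delta)$. Hence $g_n\in\mathcal A(\delta)$ for large $n$, and $g_n\in S$ on $\mathcal E$.

Under (1), $\theta\to0$, so Lemma B.4 gives $M(g_n)/\sqrt N=t_n(\sigma(g_n)+o_p(1))$. The errors in $\widehat W$ and $\widehat B$ are $O_p(n^{-1/2})=o_p(t_n)$ uniformly over $\mathcal G$. Thus $g_n$ belongs to (4) with probability tending to one, and $W(\hat g)\ge W(g_n)-o_p(t_n)$.

(b) I first show that for each fixed $u\in\mathbb R$,

$$
F_n(u)=F(k)-t_n\Big(\pi+u\sum_j\lambda_j\Big)+o(t_n). \tag{7}
$$

Since $k>0$, the zero policy satisfies the reserve constraint for large $n$. Let $g_n$ attain $F_n(u)$ within $o(t_n)$. Then $g_n\in\mathcal A(o(1))$, so its distance to $\mathcal G^*$ vanishes by Lemma B.2. Also

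$$
W(g_n)\le F\big(k-t_n(\sigma(g_n)+u)\big)=F(k)-t_n\lambda'(\sigma(g_n)+u)+o(t_n).
$$

This gives the upper bound in (7).

For the lower bound, let $g^*$ attain $\pi$. Within distance $r$ of $g^*$ we have $\sigma(g)\le\sigma(g^*)+r$. Apply (5) with $b=-t_n(\sigma(g^*)+r+u)$, and then let $r\downarrow0$.

Now combine (7) with Theorem 2.1 and part (a), and let $\epsilon\downarrow0$. Theorem 2.1 applies to $\hat g$ itself by Proposition 3.1. ∎

**Proof of Theorem 3.2.** Take sequences $P_n\in\mathcal P_0$ and $x_n\ge0$. It suffices to prove the bound along a further subsequence of any subsequence.

Note that $\mathbb E[\Gamma^2\mid X]\le\mathbb E[C^2\mid X]/\kappa$. By conditions 1 and 3, we may therefore assume that for some $\sigma_0>0$,

$$
\lim_{\epsilon'\downarrow0}\ \limsup_n\ \sup_{g\in\operatorname{conv}\mathcal A(\epsilon')}|\sigma(g)-\sigma_0|=0 .
$$

Theorem 2.2 then gives, for $u\ge0$,

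$$
\limsup_n\Pr\{W(\tilde g)>F(k-u/\sqrt n)\}\le\Phi(u/\sigma_0-z). \tag{8}
$$

I claim that for every real $u$,

$$
\liminf_n\Pr\{W(\hat g)\ge F(k-u/\sqrt n)-\epsilon/\sqrt n\}\ge\Phi(u/\sigma_0-z). \tag{9}
$$

Near-maximizers in the definition of $F(k-u/\sqrt n)$ lie in $\mathcal A(\delta)$ for large $n$. By condition 3 they are not the zero policy. So there are $g_n\in\mathcal G_0\cap\mathcal A(\delta)$ with

$$
B(g_n)\le k-u/\sqrt n+1/n,\qquad W(g_n)\ge F(k-u/\sqrt n)-1/n .
$$

On $\mathcal E$ we have $g_n\in S\subseteq\mathcal A(5\delta)$. Condition 1 and Lemma B.4 give $r\to_p0$ and $s(a)\to_p\sigma_0$. Hence $\gamma\to_p0$ and $M\to_pz\sigma_0$. Moreover,

$$
\mathbb G_N(\hat\Gamma g_n)=\mathbb G_N(\Gamma g_n)+o_p(1)\to_d\sigma_0\xi .
$$

Thus $g_n$ belongs to (4) with probability at least $\Phi(u/\sigma_0-z)-o(1)$. On that event,

$$
W(g_n)-W(\hat g)\le N^{-1/2}\big|\mathbb G_N(\tau^*(\hat g-g_n))\big|+1/n. \tag{10}
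$$

The right side is $O_p(n^{-1/2})=o_p(\delta)$. Suppose the left side is positive. Then, outside an event of vanishing probability, both policies lie in $\mathcal A(5\delta)$ and their welfare differs by at most $5\delta$. Condition 2 bounds $\|\hat g-g_n\|$ by a deterministic sequence tending to zero. Lemma B.1(b) now makes the right side of (10) $o_p(n^{-1/2})$. This proves (9).

Finally, let

$$
u_n=\sup\{u\ge0:F(k-u/\sqrt n)\ge F(k)-x_n\},
$$

and pass to a subsequence on which $u_n\to u_\infty\in[0,\infty]$. For $u>u_\infty$, the event $R(\tilde g)\le x_n$ eventually implies the event in (8). For $u<u_\infty$, the event in (9) eventually implies $R(\hat g)\le x_n+\epsilon/\sqrt n$. Let $u\to u_\infty$ in each bound. If $u_\infty=\infty$, the second bound alone suffices. ∎

**Proof of Proposition 3.2.** (a) By Lemma B.2, $\mathcal A(\epsilon)$ shrinks to $g^*$, which gives all three conditions. For the limit law, apply (8) and (9) to $\hat g$ and expand $F$ at $k$. When $\lambda=0$, use (9) with $u$ arbitrarily large.

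(b) This is a standard perturbation argument. The compact feasible set does not depend on the $U_i$. The optimal value is convex in each $U_i$, so by Fubini's theorem all its partial derivatives exist almost surely. Every maximizer $g$ supplies the subgradient $\eta2^{-i}\mathbb E[g_ig]$ in coordinate $i$. The difference of two maximizers is therefore orthogonal to every $g_i$. It also lies in their closed span, so it is zero.

(c) Let $\epsilon<k$. The cost is continuous in the threshold, so some $g''$ has $B(g'')=k-\epsilon$. If $g\in\mathcal A(\epsilon)$ has lower cost, then $g\le g''$ and

$$
\epsilon\ge W(g'')-W(g)\ge\tau_0\,\mathbb E[g''-g]\ge\tau_0\big(B(g'')-B(g)\big).
$$

Hence $|B(g)-k|\le\epsilon(1+1/\tau_0)$ on $\mathcal A(\epsilon)$. Because thresholds are nested,

$$
\mathbb E[C^2(g-g')^2]\le|B(g)-B(g')|,\qquad \|g-g'\|^2\le|W(g)-W(g')|/\tau_0 .
$$

Also $\sigma^2(g)\ge\operatorname{Var}(Cg)=B(g)(\bar c-B(g))$. These bounds give conditions 1–3. The Lipschitz bound gives uniform estimability. ∎

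**Proof of Theorem 3.3.** By Lemma B.2, every $s\in(0,\underline\sigma)$ admits an $\epsilon$ with $P\in\mathcal P_{\epsilon,s}$. If $u'>u$, the event $\sqrt nR(\tilde g)\le\lambda u$ eventually implies $W(\tilde g)>F(k-u'/\sqrt n)$. The second claim follows from Theorem 2.2 on letting $u'\downarrow u$ and $s\uparrow\underline\sigma$.

For the first claim, choose $\rho$ so that $\zeta=\sqrt{\omega(2\rho)}$ satisfies

$$
\zeta<\alpha,\qquad \Phi^{-1}(1-\alpha+\zeta)-z+3\zeta<\eta .
$$

Cover $\mathcal G^*$ by finitely many balls of radius $\rho/4$ with centers $g^i\in\mathcal G^*$. By (5), there are $g_n^i\in\mathcal G_0$ within $\rho/4$ of $g^i$ such that

$$
B(g_n^i)\le k-\frac{u+\eta}{\sqrt n},\qquad W(g_n^i)\ge F(k)-\frac{\lambda(u+\eta)+o(1)}{\sqrt n}.
$$

For large $n$, all of them belong to $S$ on $\mathcal E$.

On $\mathcal E$, the set $S$ lies within $o(1)$ of $\mathcal G^*$, and its closure contains $\mathcal G^*$. Hence $s(a)\to_p\overline\sigma$. With probability tending to one, the pilot also determines an index $i$ with $\|g_n^i-a\|\le3\rho/4$. For large $n$ we then have $g_n^i\in S'$, $r\le2\rho$, and $\|g-a\|\le2\rho$ on $S'$. Consequently $\gamma\le\zeta+o_p(1)$ and

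$$
M\le\overline\sigma\,\Phi^{-1}(1-\alpha+\zeta)+\zeta+o_p(1).
$$

Condition on the pilot. By Lemma B.1 and Markov's inequality, with probability at least $1-2\zeta$,

$$
\sup_{g\in S'}|\mathbb G_N(\hat\Gamma(g-a))|\le\zeta,\qquad \sup_{g\in S'}|\mathbb G_N(\tau^*(g-a))|\le\zeta .
$$

By the Berry–Esseen theorem, the probability that $\mathbb G_N(\hat\Gamma a)\le u-z\overline\sigma$ tends to $\Phi(u/\overline\sigma-z)$.

On the intersection of these events, since $\overline\sigma\le1$,

$$
\mathbb G_N(\hat\Gamma g_n^i)+M\le u+\eta-\zeta+o_p(1).
$$

So, outside an event of vanishing probability, $g_n^i$ belongs to (4). Also $F(k)>0$, because otherwise $0\in\mathcal G^*$ and $\overline\sigma=0$. The zero policy is thus selected on this intersection with vanishing probability. When $\hat g\in S'$, we have $W(\hat g)\ge W(g_n^i)-2\zeta/\sqrt N-1/n$. The claim follows because $2\zeta<\eta$. ∎

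**Proof of Theorem 4.1.** Assumption 4.1 implies that $\Lambda>\lambda$, that $B(g^*)=k$, and that $g^*$ uniquely maximizes $V(\cdot;P)$ on $\overline{\mathcal G}$. Define

$$
\ell(u)=\Lambda u_+-\lambda u,\qquad u_n(g)=\sqrt n(B(g)-k),
$$

$$
H_n(g,b)=\sqrt n(W(g)-F(k))-\Lambda(u_n(g)+b)_++\lambda b .
$$

Note that $\ell(u)\ge\min(\lambda,\Lambda-\lambda)|u|$.

*A deterministic expansion.* Let $g_n\in\mathcal G$ converge to $g^*$, and let $b_n$ be bounded. Since $W(g_n)\le F(B(g_n))$,

$$
H_n(g_n,b_n)\le-\ell(u_n(g_n)+b_n)+o(|u_n(g_n)|). \tag{11}
$$

Hence $\limsup H_n(g_n,b_n)\le0$. If $H_n(g_n,b_n)\to0$, then

$$
u_n(g_n)=-b_n+o(1),\qquad \sqrt n(W(g_n)-F(k))=-\lambda b_n+o(1). \tag{12}
$$

The limit zero is attained by near-maximizers for $F(k-b_n/\sqrt n)$. These converge to $g^*$ by Lemma B.2 and can be approximated from $\mathcal G_0$.

Now consider a perturbed criterion

$$
V_n(g)=W(g)+\frac{w_n(g)}{\sqrt n}-\Lambda\Big(B(g)+\frac{\beta_n(g)}{\sqrt n}-k\Big)_+ .
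$$

Assume that $w_n$ and $\beta_n$ are uniformly bounded and asymptotically equicontinuous at $g^*$. Any $o(1)$-maximizers of $V_n$ then converge to $g^*$. For $g_n\to g^*$,

$$
\sqrt n(V_n(g_n)-F(k))=w_n(g^*)-\lambda\beta_n(g^*)+H_n(g_n,\beta_n(g^*))+o(1).
$$

Therefore

$$
\sqrt n\big(\sup V_n-V_n(g_n)\big)=-H_n(g_n,\beta_n(g^*))+o(1). \tag{13}
$$

*Risk of the shifted rules.* Suppose $\hat q\to_pq$ under $P$. By Lemma B.1, the sample criterion has the preceding form, with boundedness and equicontinuity holding in probability. Its value of $\beta_n(g^*)$ is

$$
\hat b=\mathbb G_N(\Gamma g^*)+q+o_p(1).
$$

By (13), $\hat g_{\hat q}$ satisfies (12) in probability, with $b_n=\hat b$.

By Lemma B.3, $V(\cdot;P_{n,h})$ also has that form, with $\beta_n(g^*)=b_h:=\mathbb E[h\Gamma g^*]$. Substituting (12) into (13) for this criterion gives

$$
\sqrt nL(\hat g_{\hat q};P_{n,h})=\ell(b_h-\hat b)+o_p(1).
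$$

By contiguity the remainder is also negligible under $P_{n,h}^n$. By Le Cam's third lemma, the limit law there is that of $\ell(\sigma\xi-q)$, for every $h$. Thus

$$
\mathcal R(\hat g_{\hat q})=\mathbb E\ell(\sigma\xi-q)=\Lambda\,\mathbb E(\sigma\xi-q)_++\lambda q .
$$

This equals $\Lambda\sigma\varphi(0)$ at $q=0$. It is minimized at $q=\sigma z^*$, where it equals $\Lambda\sigma\varphi(z^*)$. Lemma B.4 and differentiability give $\hat\lambda\to_p\lambda$ and $s(a)\to_p\sigma$. So $\hat q^*\to_p\sigma z^*$.

*Lower bound.* Let $\psi=(\Gamma g^*-k)/\sigma$ and take $h=\mu\psi$, so that $b_h=\mu\sigma$. Write $\ell_T=\min(\ell,T)$. For fixed $\mu$ and $T$, uniformly over $g\in\mathcal G$,

$$
\min\{\sqrt nL(g;P_{n,\mu\psi}),T\}\ge\ell_T(u_n(g)+\mu\sigma)-o(1). \tag{14}
$$

Indeed, any sequence with $\sqrt nL<T$ converges to $g^*$. Along it, (11) and (13) show that $u_n$ is bounded and that the inequality holds.

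Given a rule $\tilde g$, pass to a subsequence on which $(u_n(\tilde g),n^{-1/2}\sum_i\psi_i)$ converges in law under $P^n$ in $[-\infty,\infty]\times\mathbb R$. By Le Cam's third lemma, it converges under each $P_{n,\mu\psi}^n$ to a pair $(U,\Delta)$. Here $\Delta$ is normal with mean $\mu$ and variance one, and the law of $U$ given $\Delta$ does not depend on $\mu$.

Give $\mu$ a centered normal prior with variance $A$. Its posterior is normal with variance $A/(1+A)$. By (14),

$$
\mathcal R(\tilde g)\ge\inf_q\mathbb E\,\ell_T\big(\sigma\sqrt{A/(1+A)}\,\xi-q\big).
$$

Let $A\to\infty$, using that $\ell_T$ is Lipschitz, and then let $T\to\infty$. The minimizing $q$ stays bounded because $\ell$ grows in both directions. The limit is $\inf_q\mathbb E\ell(\sigma\xi-q)=\Lambda\sigma\varphi(z^*)$. ∎

## Appendix B. Auxiliary lemmas

**Lemma B.1.** *There are $K\ge1$ and a positive nondecreasing function $\omega$ on $(0,\infty)$, with $\omega(0+)=0$, that depend only on the entropy of $\mathcal G$ and satisfy the following. For every $N$ and every distribution of $(X,U)$ with $|U|\le1$:*

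*(a) $\mathbb E\sup_g|\mathbb G_N(Ug)|\le K$ and $\mathbb E\sup_{g,g'}|\mathbb G_N(Ugg')|\le K$;*

*(b) $\mathbb E\sup\{|\mathbb G_N(U(g-g'))|:\|U(g-g')\|\le r\}\le\omega(r)$ whenever $r\ge N^{-1/4}$.*

**Proof.** Let $\mathcal F$ be a countable class bounded by one, with $\mathbb Ef^2<r^2<1$ for every $f\in\mathcal F$. Theorem 2.1 of van der Vaart and Wellner (2011) bounds $\mathbb E\sup_{\mathcal F}|\mathbb G_Nf|$ by a universal multiple of

$$
I(r)\Big(1+\frac{I(r)}{r^2\sqrt N}\Big),\qquad I(r)=\int_0^r\sup_Q\sqrt{1+\log\mathcal N(\epsilon,\mathcal F,L_2(Q))}\,d\epsilon .
$$

Each class in the statement has $\epsilon$-covering number at most $\sup_Q\mathcal N(\epsilon/2,\mathcal G,L_2(Q))^2$. Apply the bound over $\mathcal G_0$ after rescaling by a constant, using radius $2r$ in (b). Then extend to $\mathcal G$ by pointwise approximation. ∎

**Lemma B.2.** *The set $\overline{\mathcal G}$ is compact, $\mathcal G_0$ is dense in it, and $W,B_j,\sigma_j$ are 1-Lipschitz in $L_2(P)$. If $F$ is continuous at $k$, then $W=F(k)$ on $\mathcal G^*$, and*

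$$
\sup_{g\in\mathcal A(\epsilon)}\operatorname{dist}(g,\mathcal G^*)\to0\quad\text{as }\epsilon\downarrow0 .
$$

**Proof.** The first sentence follows from Assumption 2.1, dominated convergence and the bounds on the scores. By density, a feasible $g\in\overline{\mathcal G}$ has $W(g)\le F(k+\epsilon)$ for every $\epsilon>0$. The maximum over such $g$ is therefore $F(k)$. If $g_i\in\mathcal A(\epsilon_i)$ with $\epsilon_i\to0$, every limit point is feasible and has welfare at least $F(k)$. So it lies in $\mathcal G^*$. ∎

**Lemma B.3.** *Let $P\in\mathcal P$, $|h|<1$, $\mathbb E_Ph=0$ and $\mathbb E_P[h\mid X,D]=\mathbb E_P[h\mid X]$. Then $dQ=(1+h)dP$ defines $Q\in\mathcal P$, and*

$$
B_j(g;Q)=B_j(g;P)+\mathbb E_P[h\Gamma_jg],\qquad W(g;Q)=W(g;P)+\mathbb E_P[h\tau^*g].
$$

*Each $\Gamma_jg-B_j(g)$ satisfies the two mean conditions.*

**Proof.** The conditional mean restriction preserves the propensity score. Absolute continuity preserves the bounds and the identity $Z=DZ$. Any distribution with these features belongs to $\mathcal P$: given $X$, draw $(Y_1,C)$ and $Y_0$ independently from their distributions in the two arms.

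Under any distribution in $\mathcal P$, and for any bounded $f$, the variable $f(X)+D(Z_j-f(X))/p(X)$ has conditional mean $\mathbb E[C_j\mid X]$ given $X$. Hence $B_j(g;Q)=\mathbb E_Q[\Gamma_jg]$, even though $\Gamma_j$ is built from $P$. Similarly $W(g;Q)=\mathbb E_Q[\tau^*g]$. The last claim follows from $\mathbb E_P[\Gamma_j\mid X,D]=c_j(X)$. ∎

**Lemma B.4.** *Condition on $\hat c$. Let $\mathcal E$ be the event that the $\widetilde{\mathbb E}$-averages of $\tau^*g$, $\hat\Gamma_jg$, $\hat\Gamma_j^2gg'$ and $gg'$ are all within $\delta$ of their expectations, for all $j,g,g'$. Then $\Pr(\mathcal E^c)\le\alpha/n$. On $\mathcal E$,*

$$
F(b-2\delta)-\delta\le\widetilde F(b)\le F(b+\delta)+\delta\quad\text{for all }b,
$$

$$
\mathcal G_0\cap\mathcal A(\delta)\subseteq S\subseteq\mathcal A(5\delta),
$$

$$
\operatorname{Var}(\hat\Gamma_jg)\le s_j(g)^2\le\operatorname{Var}(\hat\Gamma_jg)+7\delta .
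$$

*Moreover, $\|\hat\Gamma_j-\Gamma_j\|\le\|\hat c_j-c_j\|/\kappa$. Hence, on $\mathcal E$,*

$$
\sup_g|s_j(g)-\sigma_j(g)|\le\sqrt{7\delta}+\|\hat c_j-c_j\|/\kappa .
$$

**Proof.** There are $2J+2$ families of functions, all bounded by one. By Lemma B.1, the largest deviation has expectation at most $(2J+2)K/\sqrt m$. By the bounded differences inequality, it exceeds its expectation by $\sqrt{2v/m}$ with probability at most $e^{-v}=\alpha/n$. Since $v\ge1$, this bounds $\Pr(\mathcal E^c)$.

As in Lemma B.3, $\mathbb E[\hat\Gamma_jg]=B_j(g)$. The bounds on $\widetilde F$ follow, with the extra $\delta$ in $F(b-2\delta)$ allowing approximation from $\mathcal G_0$.

If $g\in\mathcal G_0\cap\mathcal A(\delta)$, then $\widetilde B(g)\le k+2\delta$ and

$$
\widetilde W(g)\ge F(k-\delta)-2\delta\ge\widetilde F(k-2\delta)-3\delta,
$$

so $g\in S$. Conversely, $g\in S$ has $B(g)\le k+3\delta$ and $W(g)\ge F(k-4\delta)-5\delta$.

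The empirical variance of $\hat\Gamma_jg$ is within $3\delta$ of its variance, which gives the bounds on $s_j^2$. The remaining claims follow from $\hat\Gamma_j-\Gamma_j=(1-D/p)(\hat c_j-c_j)$. ∎
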